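\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry,parskip,hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the Exact Convergence Horizons of Motzkin's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motzkin's method repeatedly projects onto the most violated equation of a linear system. When the system is inconsistent, its iterates approach a desired solution only up to a \textit{convergence horizon}. We determine the worst case of this horizon in both the error and the residual. Let $A$ have unit rows, let $\mu=\min_{\|\ve z\|=1}\|A\ve z\|_\infty$, and let $\eps$ be the $\ell_\infty$ residual of the desired solution. We prove that the iterates converge linearly, with no stopping criterion, to an error of at most $3\eps/\mu$ and an $\ell_\infty$ residual of at most $c_*\eps/\sqrt{\mu}$, where $c_*=3.797\ldots$ is explicit. Both constants are best possible. The error bound sharpens a theorem of Haddock and Needell, and the residual bound replaces the linear dependence on the condition number that follows from their theorem by a square root. For Gaussian systems we show that the residual horizon is $O(\eps)$, simultaneously for all right-hand sides.
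\end{abstract}

\maketitle

\section{Introduction}

An overdetermined system $A\ve x=\ve b$, with $A\in\R^{m\times n}$ and $\ve b\in\R^m$, typically has no solution once $\ve b$ is measured with noise. We ask how accurate a greedy row-action solver is on such a system in the long run. Vectors are written in bold, and $\|\cdot\|$ is the Euclidean norm. Throughout, $A$ has full column rank and its rows $\ve a_i^T$ have unit norm. We fix an arbitrary \emph{desired solution} $\ve x\in\R^n$, for instance the least squares or the minimax solution, and put
\[
\ve e=A\ve x-\ve b,\qquad \eps=\|\ve e\|_\infty .
\]

The Kaczmarz method \cite{Kac} selects an equation $i_k$ and projects onto it,
\begin{equation}\label{step}
\ve x_{k+1}=\ve x_k+(b_{i_k}-\ve a_{i_k}^T\ve x_k)\,\ve a_{i_k}.
\end{equation}
For uniformly random $i_k$, Strohmer and Vershynin \cite{SV} proved linear convergence on consistent systems. Needell \cite{Nee} showed that in general
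\[
\mathbb E\|\ve x_k-\ve x\|^2\le\Big(1-\frac{\smin^2(A)}{m}\Big)^k\|\ve x_0-\ve x\|^2+\frac{m}{\smin^2(A)}\,\eps^2 .
\]
Motzkin's method \cite{Agm,MS} is \eqref{step} with the greedy choice $i_k\in\argmax_i|\ve a_i^T\ve x_k-b_i|$. Its behavior on inconsistent systems was analyzed by Haddock and Needell \cite[Corollary 1]{HN}. They proved that, up to the first iteration with $\|A\ve x_k-\ve b\|_\infty\le4\eps$,
\begin{equation}\label{HNrate}
\|\ve x_k-\ve x\|^2\le\prod_{j<k}\Big(1-\frac{\smin^2(A)}{4\gamma_j}\Big)\|\ve x_0-\ve x\|^2+\frac{2m}{\smin^2(A)}\,\eps^2,
\qquad \gamma_j=\frac{\|A(\ve x_j-\ve x)\|^2}{\|A(\ve x_j-\ve x)\|_\infty^2}.
\end{equation}
From that iteration on, their result gives
\begin{equation}\label{HNhorizon}
\|\ve x_k-\ve x\|^2\le\Big(\frac{25m}{\smin^2(A)}+8\Big)\eps^2 .
\end{equation}
For the residuals of these later iterates, \eqref{HNhorizon} yields only a bound of order $\eps\sqrt m/\smin(A)$.

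Sharper rates are known for consistent systems. Haddock and Ma \cite{HM} removed the factor $4$ from \eqref{HNrate}, and Nutini et al.\ \cite{Nut} obtained the contraction factor $1-\mu^2$ for the squared error, where
\[
\mu=\min_{\|\ve z\|=1}\|A\ve z\|_\infty,\qquad \frac{\smin(A)}{\sqrt m}\le\mu\le1 .
\]
Recent work on noisy systems allows noise in the matrix as well \cite{ZZZ,GW}. In our setting the one-step bound of \cite[Theorem 3.1]{ZZZ} has the additive term $m\|\ve e\|^2$, so it does not improve \eqref{HNhorizon}. Boundedness of relaxation methods on infeasible inequalities is studied in \cite{AH}. To our knowledge, no earlier result identifies the worst-case horizon of Motzkin's method in either the error or the residual.

Motzkin's method is also the subgradient method for $\ve y\mapsto\|A\ve y-\ve b\|_\infty$ with Polyak's step size \cite{Pol} and target value zero, a target that is too low when the system is inconsistent. We borrow several ideas from the last-iterate analysis of subgradient methods. The moving comparison point in Lemma \ref{lem:residual} is due to Zamani and Glineur \cite{ZG1}; see \cite{CR} for a formulation through Moreau envelopes. For Polyak's step with the correct target, Zamani and Glineur \cite{ZG2} stated a last-iterate rate of order $k^{-1/4}$, with Wallis-type products like those below. We do not rely on that statement, and our argument uses the fact that all rows have the same norm. The triangular system in Lemma \ref{lem:burst} is modeled on the lower bounds of \cite{HLPR,ZG1}, and Lemma \ref{lem:window} adapts the suffix averaging of Shamir and Zhang \cite{SZ}.

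\subsection{Contribution}
We show in Theorem \ref{thm:main} that, for every system and every initial point,
\begin{equation}\label{horizons}
\limsup_{k\to\infty}\|\ve x_k-\ve x\|\le\frac{3\eps}{\mu},\qquad
\limsup_{k\to\infty}\|A\ve x_k-\ve b\|_\infty\le\frac{c_*\eps}{\sqrt\mu},\qquad
c_*=\frac{\sqrt{6\pi}}{G(3/2)^2}=3.797\ldots,
\end{equation}
where $G$ is the Barnes function. Both horizons are approached at a linear rate, and the theorem also improves the rate \eqref{HNrate}. In Theorem \ref{thm:sharp} we construct periodic orbits that attain both bounds asymptotically, so neither constant can be lowered. In particular, the residual can climb back from $2\eps$ to order $\eps/\sqrt\mu$ infinitely often. This occurs even for matrices whose smallest singular value is within a constant factor of the largest possible. Finally, Theorem \ref{thm:gauss} shows that Gaussian matrices do not exhibit this behavior: every sufficiently late iterate has $\ell_\infty$ residual within a constant factor of the minimum.

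\section{Convergence Horizons of Motzkin's Method}

Write $f(\ve y)=\|A\ve y-\ve b\|_\infty$ and $f_k=f(\ve x_k)$, so that $f_k$ is also the length of step $k$. Let $\ell_k(\ve y)=\pm(\ve a_{i_k}^T\ve y-b_{i_k})$, with the sign chosen so that $\ell_k(\ve x_k)=f_k$. Expanding the square in \eqref{step} gives, for every $\ve y\in\R^n$,
\begin{equation}\label{basic}
\|\ve x_{k+1}-\ve y\|^2-\|\ve x_k-\ve y\|^2=f_k\big(2\ell_k(\ve y)-f_k\big)\le f_k\big(2f(\ve y)-f_k\big).
\end{equation}
To keep track of the acceleration caused by a large dynamic range, put $\mu_k=\|A(\ve x_k-\ve x)\|_\infty/\|\ve x_k-\ve x\|$, and $\mu_k=\mu$ if $\ve x_k=\ve x$. Then $\mu\le\mu_k\le1$, and $\mu_k^2\ge\smin^2(A)/\gamma_k$ whenever $\gamma_k$ is defined. All our upper bounds hold however ties in the choice of $i_k$ are broken.

We first show that every step contracts the distance to the ball of radius $3\eps/\mu$ around $\ve x$. Here $t_+=\max\{t,0\}$.

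\begin{lemma}\label{lem:error}
Let $H=3\eps/\mu$. For every $k\geq 0$,
\[
\big(\|\ve x_{k+1}-\ve x\|-H\big)_+\le\Big(1-\frac{\mu_k^2}{3}\Big)\big(\|\ve x_k-\ve x\|-H\big)_+ .
\]
\end{lemma}

\begin{proof}
Let $d=\|\ve x_k-\ve x\|$. Since $f_k\ge\mu_kd-\eps$, inequality \eqref{basic} gives
\begin{equation}\label{onestep}
\|\ve x_{k+1}-\ve x\|^2\le d^2+\eps^2-(f_k-\eps)^2\le d^2+\eps^2-(\mu_kd-2\eps)_+^2 .
\end{equation}
The function $s\mapsto s^2+\eps^2-(\mu s-2\eps)_+^2$ is nondecreasing on $[0,\infty)$ and equals $H^2$ at $s=H$. As $\mu_k\geq\mu$, this proves the claim when $d\le H$. If $d=H+t$ with $t>0$, then $\eps\le\mu_kH/3$, and the right side of \eqref{onestep} equals
\begin{align*}
d^2-(\mu_kd-\eps)(\mu_kd-3\eps)&\le(H+t)^2-\mu_k^2\big(t+\tfrac23H\big)t\\
&=H^2+2\big(1-\tfrac13\mu_k^2\big)Ht+(1-\mu_k^2)t^2\le\big(H+(1-\tfrac13\mu_k^2)t\big)^2 .\qedhere
\end{align*}
\end{proof}

The residual is harder to control, because it is not monotone and a large residual produces a large step. We will bound it by a quadratic form whose coefficients are built from
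\[
\theta_j=\prod_{i\ge j}\Big(1-\frac1{(2i+1)^2}\Big),\qquad j\ge0 .
\]
Thus $\theta_0=0$, and $\theta_1=\pi/4$ by Wallis' formula. Define $p_0=2/\pi$ and $p_j=2j/\theta_j$ for $j\ge1$, and for $j\geq0$ let
\[
\beta_j=\frac\pi2\prod_{i=1}^j\theta_i^2,\qquad \alpha_j=\frac{\beta_j\,p_j}{2j+1-p_j},\qquad \Lambda=\frac{\pi}{G(3/2)^4}=2.403\ldots .
\]
Note that $c_*^2=6\Lambda$. For $j\ge1$ the definitions give
\begin{equation}\label{recur}
\theta_j-\theta_{j-1}=\frac{\theta_j}{(2j-1)^2},\qquad p_{j-1}=\Big(\frac{2j-1}{2j}\Big)^2p_j .
\end{equation}

\begin{lemma}\label{lem:const}
The numbers $\alpha_j$ and $\beta_j$ are positive, and the following hold.
\begin{enumerate}
\item[(i)] $\frac1{4j+1}\le1-\theta_j\le\frac1{4j}$ for $j\ge1$.
\item[(ii)] $\beta_j\sqrt{4j+2}$ increases to $\Lambda$, and $\alpha_j/\beta_j\le4j+\frac{12}{7}$ for $j\ge2$.
\item[(iii)] $\frac1{\alpha_0}+\frac1{\beta_0}=1$, and $\frac1{\alpha_j}+\frac{(1-\theta_j)^2}{\beta_j}=\frac1{\alpha_{j-1}+\beta_{j-1}}$ for $j\ge1$.
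\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\geq1$. We have $1/\theta_j=\prod_{i\ge j}\big(1+\frac1{4i(i+1)}\big)$ and $\sum_{i\ge j}\frac1{4i(i+1)}=\frac1{4j}$. Hence $1+\frac1{4j}\le1/\theta_j\le e^{1/(4j)}$, which gives (i). The inequality $e^t\le\frac{2+t}{2-t}$, valid for $0\le t<2$, now yields
\[
p_j\le2j\,\frac{8j+1}{8j-1}<2j+1,\qquad \frac{\alpha_j}{\beta_j}\le4j+\frac{6j}{4j-1},\qquad \theta_j^4\ge\frac{2j-1}{2j+1}.
\]
The first of these gives positivity, the second the bound on $\alpha_j/\beta_j$, and the third the monotonicity in (ii).

To find the limit, note that $\theta_j=\Gamma(j+\frac12)^2/(\Gamma(j)\Gamma(j+1))$, since both sides satisfy \eqref{recur} and tend to $1$. The Barnes function satisfies $G(1)=1$, $G(z+1)=\Gamma(z)G(z)$ and
\[
\log G(z+1)=\tfrac12z^2\log z-\tfrac34z^2+\tfrac12z\log2\pi-\tfrac1{12}\log z+\zeta'(-1)+o(1)\qquad(z\to\infty).
\]
Therefore
\[
\prod_{i=1}^j\theta_i=\frac{G(j+3/2)^2}{G(3/2)^2\,G(j+1)\,G(j+2)}\sim\frac{j^{-1/4}}{G(3/2)^2},
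\]
and (ii) follows.

The first identity in (iii) is $\beta_0p_0=1$. Multiplied by $\beta_j$, the two sides of the second become
\[
\frac{2j+1}{p_j}-1+(1-\theta_j)^2\qquad\text{and}\qquad\theta_j^2\Big(1-\frac{p_{j-1}}{2j-1}\Big).
\]
By $p_j=2j/\theta_j$ and \eqref{recur}, both equal $\theta_j^2-\frac{2j-1}{2j}\theta_j$.
\end{proof}

The next lemma is the main tool. It bounds the residual $N$ steps ahead by the present distance to any point of small residual.

\begin{lemma}\label{lem:residual}
For all $k,N\ge0$ and all $\ve y\in\R^n$,
\[
f_{k+N}^2\le\alpha_Nf(\ve y)^2+\beta_N\|\ve x_k-\ve y\|^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $N$. Put $\phi=f(\ve y)$ and $D=\|\ve x_k-\ve y\|$. For $N=0$ we have $f_k\le\phi+D$, and the claim follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:const}(iii).

For $N\ge1$, let $\theta=\theta_N$ and $u=f_k-\phi$, and move the comparison point to $\ve y'=\theta\ve y+(1-\theta)\ve x_k$. By convexity, $f(\ve y')\le\phi':=\phi+(1-\theta)u$. Since $f_k-\phi'=\theta u$, inequality \eqref{basic} gives
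\[
\|\ve x_{k+1}-\ve y'\|^2\le\theta^2D^2+f_k(2\phi'-f_k)=\theta^2D^2+\phi'^2-\theta^2u^2 .
\]
Applying the induction hypothesis to $k+1$, $N-1$ and $\ve y'$, and using $\beta_{N-1}\theta^2=\beta_N$, we get
\[
f_{k+N}^2\le(\alpha_{N-1}+\beta_{N-1})\phi'^2-\beta_Nu^2+\beta_ND^2 .
\]
Finally, by the Cauchy--Schwarz inequality and Lemma \ref{lem:const}(iii),
\[
\phi'^2\le\Big(\frac1{\alpha_N}+\frac{(1-\theta)^2}{\beta_N}\Big)\big(\alpha_N\phi^2+\beta_Nu^2\big)=\frac{\alpha_N\phi^2+\beta_Nu^2}{\alpha_{N-1}+\beta_{N-1}} .
\]
Substituting this cancels the terms in $u^2$ and proves the claim.
\end{proof}

Lemma \ref{lem:error} keeps the iterates near $\ve x$, so Lemma \ref{lem:residual} can be applied afresh at every iteration. Optimizing over $N$ gives our main result.

\begin{theorem}\label{thm:main}
Let $\ve x$ be any desired solution and $\eps=\|A\ve x-\ve b\|_\infty$. Put $N=\lfloor9/(4\mu^2)\rfloor$ and
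\[
P_k=\prod_{j<k}\Big(1-\frac{\mu_j^2}3\Big)\le\Big(1-\frac{\mu^2}3\Big)^k .
\]
For every $\ve x_0$ and every $k\ge0$, the iterates of Motzkin's method satisfy
\begin{align}
\|\ve x_k-\ve x\|&\le P_k\|\ve x_0-\ve x\|+\frac{3\eps}\mu,\label{mainerr}\\
\|A\ve x_{k+N}-\ve b\|_\infty&\le\sqrt\mu\,P_k\|\ve x_0-\ve x\|+\frac{c_*\eps}{\sqrt\mu}.\label{mainres}
\end{align}
Moreover, if $\tau>2$ and $\|A\ve x_j-\ve b\|_\infty\ge\tau\eps$ for all $j<k$, then
\begin{equation}\label{mainrate}
\|\ve x_k-\ve x\|^2\le\prod_{j<k}\Big(1-\frac{\tau(\tau-2)}{(\tau+1)^2}\,\mu_j^2\Big)\|\ve x_0-\ve x\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Iterating Lemma \ref{lem:error} gives \eqref{mainerr}.

For \eqref{mainres}, let $\xi=3/\mu\ge3$ and $Y=4N+2$. Then $N\ge2$ and $|\xi^2-Y|\le2$, so $(\xi-\sqrt Y)^2\le\frac19$. By Lemma \ref{lem:const}(ii),
\[
\alpha_N+\beta_N\xi^2\le\frac{\Lambda}{\sqrt Y}\Big(Y-\frac27+\xi^2\Big)=\frac{\Lambda}{\sqrt Y}\Big(2\xi\sqrt Y+(\xi-\sqrt Y)^2-\frac27\Big)\le2\Lambda\xi=\frac{c_*^2}\mu .
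\]
Also $Y\ge7/\mu^2$, so $\beta_N\le\Lambda\mu/\sqrt7\le\mu$. Write $t=P_k\|\ve x_0-\ve x\|$. Lemma \ref{lem:residual} with $\ve y=\ve x$, the bound \eqref{mainerr} and the triangle inequality in $\R^2$ give
\[
f_{k+N}\le\big(\alpha_N\eps^2+\beta_N(\xi\eps+t)^2\big)^{1/2}\le\eps\big(\alpha_N+\beta_N\xi^2\big)^{1/2}+\sqrt{\beta_N}\,t\le\frac{c_*\eps}{\sqrt\mu}+\sqrt\mu\,t .
\]

For \eqref{mainrate}, suppose $f_j\ge\tau\eps$. By \eqref{basic}, step $j$ decreases the squared error by at least $(1-2/\tau)f_j^2$. It remains to note that $\mu_j\|\ve x_j-\ve x\|\le f_j+\eps\le(1+1/\tau)f_j$.
\end{proof}

With $\tau=4$, the bound \eqref{mainrate} improves \eqref{HNrate}: the factor $1/4$ becomes $8/25$ and the additive term disappears. For $\eps=0$, letting $\tau\to\infty$ recovers the rates of \cite{HM,Nut}. Since $\mu^2\ge\smin^2(A)/m$, the bound \eqref{mainerr} replaces the constant $25$ in \eqref{HNhorizon} by $9$. The gain can be arbitrarily larger than this, because repeating one row many times leaves $\mu$ unchanged but drives $\smin^2(A)/m$ to zero when $n\ge2$. Finally, \eqref{mainres} bounds the residual horizon by $c_*\eps\,(\sqrt m/\smin(A))^{1/2}$, where \eqref{HNhorizon} gives order $\eps\sqrt m/\smin(A)$.

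\subsection{Optimality of the horizons}
In this subsection the desired solution is $\ve x=\ve 0$, and ties are broken in favor of the equation listed first.

A small example shows that the constant $9$ just mentioned is optimal. In $\R^3$, list the equations $y_1=1$ and $y_1=-1$, followed by $q\ge2$ copies of each of $q^{-1/2}y_2\pm(1-1/q)^{1/2}y_3=1$. Here $\eps=1$ and $m/\smin^2(A)=q+1$. The method alternates between the points $(\pm1,3\sqrt q,0)$, whose squared error is $9m/\smin^2(A)-8$.

The residual bound needs a larger construction. We first build a consistent system on which the residual grows for $N$ consecutive steps, and then add equations that return the iterate to its starting point. For $j\geq1$ let $\eta_j=\frac{2j}{2j-1}\theta_j-1$, and for $j\geq0$ let $Q_j=\prod_{i=1}^j(1+\eta_i)$. From \eqref{recur} we get $(1+\eta_j)/(1+\eta_{j+1})=4j^2/(4j^2-1)$ and $Q_j^2=\beta_jp_j$. Together with Lemma \ref{lem:const}, this shows that
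\begin{equation}\label{eta}
\eta_j\text{ is decreasing},\qquad j\eta_j\ge\tfrac14,\qquad j\eta_j\to\tfrac14,\qquad Q_j\sim\sqrt\Lambda\,j^{1/4}.
\end{equation}

Fix a large $N$ and put $R=(1-\theta_N)^{-1/2}$, so that $4N\le R^2\le4N+1$. Let $\ve v_0,\dots,\ve v_N$ be an orthonormal basis of $\R^{N+1}$. For $0\le j\le N$ define
\[
\ve h_j=\frac{\ve v_0}R+\sum_{i=j+1}^N\frac{\sqrt{\theta_i}}{2i-1}\,\ve v_i,\qquad \ve g_j=\ve h_j-\sqrt{\theta_j}\,\ve v_j .
\]
By \eqref{recur}, $\|\ve h_j\|^2=1-\theta_j$, and consequently
\begin{equation}\label{gram}
\|\ve g_j\|=1,\qquad \ve h_j^T\ve g_l=1-\theta_j\quad(l\le j),\qquad \ve g_j^T\ve g_l=-\eta_j\quad(l<j).
\end{equation}
We also have $\ve h_0=\ve g_0$ and $\ve h_j=(1-\frac1{2j})\ve h_{j-1}+\frac1{2j}\ve g_j$. Hence each $\ve h_J$ is a convex combination
\begin{equation}\label{convex}
\ve h_J=\sum_{j=0}^J\omega_j\ve g_j,\qquad \omega_0=\prod_{i=1}^J\Big(1-\frac1{2i}\Big),\qquad \omega_j=\frac1{2j}\prod_{i=j+1}^J\Big(1-\frac1{2i}\Big)\quad(j\geq1).
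\end{equation}
These weights satisfy $\omega_0\ge\omega_1\ge\dots\ge\omega_J$, and $\omega_0\to0$ as $J\to\infty$. Consider the equations
\begin{equation}\label{burst}
r_j(\ve z):=\ve g_j^T\ve z+1=0,\qquad\text{listed in the order }j=N,N-1,\dots,0 .
\end{equation}

\begin{lemma}\label{lem:burst}
Run Motzkin's method on \eqref{burst} from $\ve z_0=R\ve v_0$, with iterates $\ve z_k$ and residual norms $f_k$. There is a first index $T$ with $f_T<2$, and the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] $r_j(\ve z_k)\ge0$ and $\|\ve z_k\|\le R$ for all $j$ and all $k\le T$.
\item[(ii)] $f_0=2$, $T>N$ and $f_N=2Q_N$.
\item[(iii)] $\|\ve z_k-\ve z_{k'}\|\le\frac R3(f_k+2)+o(R)$, uniformly over $0\le k<k'\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $-\ve z_0$ solves \eqref{burst}, so $\sum_kf_k^2<\infty$ by \eqref{basic}, and $T$ exists. At $\ve z_0$ every residual equals $2$. By \eqref{gram}, a projection onto equation $l$ sets $r_l$ to zero and adds $\eta_{\max(j,l)}$ times the step length to every other $r_j$. So the residuals stay nonnegative. Since $r_j(\ve 0)=1$ for all $j$, \eqref{basic} shows that $\|\ve z_{k+1}\|\le\|\ve z_k\|$ for $k<T$. This proves (i).

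\emph{The first $N+1$ steps.} Put $F_j=2Q_N/Q_j$, so that $F_N=2$ and $F_{j-1}=(1+\eta_j)F_j$. Suppose the first $N-j$ steps used the equations $N,\dots,j+1$ in this order, with lengths $F_N,\dots,F_{j+1}$. Then $r_l=F_j$ for $l\le j$, while for $i>j$,
\[
r_i=\eta_i\sum_{j<l<i}F_l\le\sum_{j<l<i}\eta_lF_l=F_j-F_{i-1}<F_j .
\]
The next step therefore uses equation $j$ and has length $F_j$. By induction, $f_{N-j}=F_j$ for $0\le j\le N$, which proves (ii).

\emph{The remaining steps.} We claim that, for large $N$,
\begin{equation}\label{descent}
\sum_{k=N+1}^{T-1}f_k\le\frac{20}9N .
\end{equation}
Let $J=\lfloor N/2\rfloor$, so that $F_J\to2^{5/4}$. Take $k$ with $N+1\le k\le T$, and suppose that the steps $N-J,\dots,k-1$ used only equations with index at most $J$; this is true for $k=N+1$. Let $U$ be the total length of these steps. By \eqref{gram} and \eqref{convex},
\[
\sum_{j\le J}\omega_jr_j(\ve z_k)=\ve h_J^T\ve z_k+1=F_J-(1-\theta_J)U .
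\]
Every equation has been used by now, and every step so far had length at least $2$. For each pair $l<j\le J$, the equation whose last use was earlier has since gained at least $2\eta_j$ from the other one, and its weight is at least $\omega_j$. Summing over all pairs and using \eqref{eta},
\[
\sum_{j\le J}\omega_jr_j(\ve z_k)\ge\sum_{j=1}^J2j\eta_j\omega_j\ge\frac{1-\omega_0}2 .
\]
It follows that
\begin{equation}\label{Ubound}
U\le(4J+1)\Big(F_J-\frac{1-\omega_0}2\Big)=(4F_J-2+o(1))J\le7.6J .
\end{equation}
For $i>J$ and large $N$ we conclude that
\[
r_i(\ve z_k)=\eta_i\Big(\sum_{J<l<i}F_l+U\Big)\le\eta_i\big((i-J)F_J+7.6J\big)\le7.6\,i\eta_i<2 .
\]
So if $k<T$, step $k$ again uses an equation with index at most $J$. By induction, \eqref{Ubound} holds for $k=T$. By \eqref{eta}, the steps $N-J,\dots,N$ contribute $\sum_{l\le J}F_l=(\frac43F_J+o(1))J$ to $U$. Hence the left side of \eqref{descent} is at most $(\frac43\cdot2^{5/4}-1+o(1))N$. As $\frac43\cdot2^{5/4}-1<2.18<\frac{20}9$, the claim follows.

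\emph{Proof of (iii).} Uniformly over $0\le j\le N$,
\begin{equation}\label{asymp}
\begin{gathered}
(j+1)F_j^2=4\sqrt{Nj}+o(N),\qquad \frac N{F_j^2}=\frac14\sqrt{Nj}+o(N),\\
\sum_{l\le j}F_l(2F_j-F_l)=\frac83\sqrt{Nj}+o(N).
\end{gathered}
\end{equation}
Indeed, each left side is the product of a function of $N$ and a function of $j$, and by \eqref{eta} these are asymptotic to constant multiples of $\sqrt N$ and $\sqrt j$, respectively.

Let $F=f_k\ge2$. By \eqref{basic} with $\ve y=\ve z_k$,
\[
\|\ve z_{k'}-\ve z_k\|^2\le\sum_{t=k}^{k'-1}f_t(2F-f_t).
\]
If $k'\le N+1$, the sum has at most $N-k+1$ terms, each at most $F^2=F_{N-k}^2$. By \eqref{asymp} it is then at most $4N+o(N)$. If $k'>N+1$, the terms with $t\le N$, if there are any, add up to $32N/(3F^2)+o(N)$ by \eqref{asymp}. The other terms add up to at most $(2F-2)\frac{20}9N$ by \eqref{descent}. The sum is then at most $\frac{4N}9\big(24/F^2+10(F-1)\big)+o(N)$. Now
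\[
(F+2)^2-10(F-1)-\frac{24}{F^2}=\frac{(F-2)\big(F(F-2)^2+2F+12\big)}{F^2}\ge0 .
\]
In both cases the sum is therefore at most $\frac{R^2}9(F+2)^2+o(R^2)$, which gives (iii).
\end{proof}

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] There is a sequence of systems and initial points, with $\eps>0$ and $\mu\to0$, on which Motzkin's method is periodic and
\[
\limsup_{k\to\infty}\|\ve x_k-\ve x\|=(3-o(1))\frac\eps\mu,\qquad
\limsup_{k\to\infty}\|A\ve x_k-\ve b\|_\infty=(c_*-o(1))\frac\eps{\sqrt\mu}.
\]
\item[(ii)] There are a constant $c>0$ and a sequence of systems and initial points, with $\eps>0$, $n\to\infty$, $m\le4n$ and $\smin^2(A)\ge2/5$, on which
\[
\limsup_{k\to\infty}\|A\ve x_k-\ve b\|_\infty\ge c\,n^{1/4}\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The system has three blocks of equations, listed in order. The first is \eqref{burst}, the second closes the orbit, and the third makes the matrix well conditioned without ever being selected.

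\emph{The second block.} Take $M\ge16N+5$, so that $\delta:=4R^2/(M-1)\le1$. Enlarge the space by orthonormal vectors $\ve u_0,\dots,\ve u_{M-1}$, with indices read modulo $M$. Let $\ve w_0=\ve w_1=\ve z_T$, and let $\ve w_1,\dots,\ve w_M$ be equally spaced points on the segment from $\ve z_T$ to $\ve w_M=\ve z_0$. Put $\ve y_l=\ve w_l+\sqrt2\,\ve u_l$, so that $\|\ve y_l-\ve y_{l+1}\|\ge2$. The second block is
\[
t_l(\ve y):=\frac{(\ve y_l-\ve y_{l+1})^T(\ve y-\ve y_{l+1})}{\|\ve y_l-\ve y_{l+1}\|}=0,\qquad 0\le l<M .
\]
Projecting $\ve y_l$ onto equation $l$ of this block gives $\ve y_{l+1}$. We claim that the method, started at $\ve y_M=\ve z_0+\sqrt2\,\ve u_0$, repeats the cycle
\[
\mathcal C:\qquad \ve z_0+\sqrt2\,\ve u_0,\ \dots,\ \ve z_{T-1}+\sqrt2\,\ve u_0,\ \ve y_0,\ \dots,\ \ve y_{M-1}.
\]
Each point of $\mathcal C$ has the form $\ve y=\ve w+\sqrt2\,\ve u_i$ with $\|\ve w\|\le R$. The numerator of $t_l(\ve y)$ is
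\[
(\ve w_l-\ve w_{l+1})^T(\ve w-\ve w_{l+1})+2(\ve u_l-\ve u_{l+1})^T(\ve u_i-\ve u_{l+1}).
\]
The first term is at most $\delta$ in absolute value, and the second is $0$ or $2$ unless $i=l$. So $|t_l(\ve y)|\le1+\delta/2<2$ for $i\ne l$. The same computation gives $|t_l(\ve 0)|\le1+\delta/2$.

At $\ve z_k+\sqrt2\,\ve u_0$ with $k<T$ we have $t_0=2\le f_k$, because $\ve w_0=\ve w_1$. The first block is therefore selected, and the step is that of Lemma \ref{lem:burst}. At $\ve y_l$ with $l<M$, the residuals of the first block lie in $[0,2)$, since $\ve w_l$ is a convex combination of $\ve z_T$ and $\ve z_0$ with positive weight on $\ve z_T$. As $t_l(\ve y_l)\ge2$, equation $l$ of the second block is selected. This proves the claim.

For $\ve y\in\mathcal C$, let $\rho(\ve y)\ge2$ be the length of the step taken from $\ve y$. Now add one last coordinate $s$, equal to zero on $\mathcal C$. Suppose that each equation of the third block has absolute residual at most $\rho(\ve y)$ at every $\ve y\in\mathcal C$, and at most $1$ at the origin. Then the orbit is unchanged, and
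\begin{equation}\label{orbit}
1\le\eps\le1+\frac\delta2,\qquad \limsup_{k\to\infty}\|\ve x_k\|\ge R,\qquad \limsup_{k\to\infty}\|A\ve x_k-\ve b\|_\infty\ge2Q_N .
\end{equation}

\emph{The third block for (i).} Take $M=N^2$, so that $\eps\to1$, and set $\rho(\ve 0)=1$. There is a number $\nu=(3-o(1))/R$ such that
\begin{equation}\label{pair}
\nu\|\ve y-\ve y'\|\le\rho(\ve y)+\rho(\ve y')\qquad\text{for all }\ve y,\ve y'\in\mathcal C\cup\{\ve 0\}.
\end{equation}
For $\ve y'=\ve 0$ this follows from $\|\ve y\|\le R+\sqrt2$. For two points of $\mathcal C$ it follows from Lemma \ref{lem:burst}(iii). Indeed, the $\ve u$-components contribute at most $2=o(R)$ to the distance, and the lemma extends from $\ve z_0$ and $\ve z_T$ to the segment between them by convexity, because $f_0=2$.

Let $V$ be a finite set of unit vectors in $\R^{N+1+M}$ with $\max_{\ve v\in V}|\ve v^T\ve y|\ge(1-1/N)\|\ve y\|$ for all $\ve y$. For each $\ve v\in V$, the intervals $[\nu\ve v^T\ve y-\rho(\ve y),\,\nu\ve v^T\ve y+\rho(\ve y)]$ with $\ve y\in\mathcal C\cup\{\ve 0\}$ intersect pairwise by \eqref{pair}. They therefore have a common point $b_{\ve v}$. The equations
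\[
\nu\,\ve v^T\ve y\pm\sqrt{1-\nu^2}\,s=b_{\ve v},\qquad \ve v\in V,
\]
meet the requirements for the third block, and they ensure that
\[
\|A(\ve y,s)\|_\infty\ge(1-1/N)\,\nu\|\ve y\|+\sqrt{1-\nu^2}\,|s| .
\]
Hence $\mu\ge(3-o(1))/R$. By \eqref{eta} and $R\sim2\sqrt N$,
\[
\frac{R\mu}{\eps}\ge3-o(1),\qquad \frac{2Q_N\sqrt\mu}{\eps}\ge(1-o(1))\,2\sqrt\Lambda\,N^{1/4}\Big(\frac3{2\sqrt N}\Big)^{1/2}=c_*-o(1).
\]
With \eqref{orbit}, these are the required lower bounds. Theorem \ref{thm:main} gives the reverse inequalities, and also $\mu\le3\eps/R\to0$.

\emph{The third block for (ii).} Take $M=16N+5$. Use the equations $\frac12\ve v^T\ve y\pm\frac{\sqrt3}2s=0$ for each $\ve v\in\{\ve v_1,\dots,\ve v_N,\ve u_0,\dots,\ve u_{M-1}\}$, and $N$ copies of each of $\ve v_0^T\ve y/R\pm\sqrt{\theta_N}\,s=0$. For $\ve y\in\mathcal C$ we have $|\ve u_l^T\ve y|\le\sqrt2$ and $|\ve v_0^T\ve y|\le R$. For $j\ge1$,
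\[
\sqrt{\theta_j}\,\ve v_j^T\ve y=(\ve h_j^T\ve y+1)-(\ve g_j^T\ve y+1).
\]
Both brackets lie in $[0,\rho(\ve y)]$, by Lemma \ref{lem:burst}(i) and \eqref{convex}. Since $\theta_j\ge\pi/4$, it follows that $\frac12|\ve v_j^T\ve y|\le\rho(\ve y)$, so the requirements are met.

The contribution of this block to $A^TA$ is diagonal in our basis, with entries at least $\min\{\frac12,2N/R^2\}\ge\frac25$. Finally, $n=17N+7$ and $m=53N+16\le4n$. The result follows from \eqref{orbit} and \eqref{eta}.
\end{proof}

In part (ii) we have $\sqrt m/\smin(A)\le\sqrt{10n}$, while every matrix with unit rows has $\sqrt m/\smin(A)\ge\sqrt n$. The square root in \eqref{mainres} therefore remains optimal when $\mu$ is replaced by $\smin(A)/\sqrt m$, even among the best conditioned matrices.

\subsection{The Gaussian case}
The growth in Lemma \ref{lem:burst} comes from rows that are nearly dependent at every scale. It cannot occur when all small sets of rows are well conditioned. Let $A_S$ be the submatrix with rows indexed by $S$, and put
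\[
\lambda_t=\min_{1\le|S|\le t}\lambda_{\min}(A_SA_S^T)\in[0,1].
\]

\begin{lemma}\label{lem:window}
For all $k\ge0$ and $K\ge1$,
\[
f_{k+K-1}\le\exp\Big(\frac12\sum_{t=2}^K\frac{1-\lambda_t}{t-1}\Big)\Big(2\eps+\frac{\|\ve x_k-\ve x\|}{\sqrt K}\Big).
\]
\end{lemma}

\begin{proof}
For $1\le t\le K$, let $j=k+K-t$ and $W_t=f_j^2+\dots+f_{k+K-1}^2$. Let $S$ be the set of equations used in these $t$ steps. If $\lambda_t>0$, these equations have a common solution $\ve y$ with
\[
\|\ve x_j-\ve y\|^2\le\|A_S\ve x_j-\ve b_S\|^2/\lambda_t\le tf_j^2/\lambda_t .
\]
The identity in \eqref{basic} gives $W_t\le\|\ve x_j-\ve y\|^2$. Thus $f_j^2\ge\lambda_tW_t/t$, and this also holds when $\lambda_t=0$. For $t\geq2$ we have $W_{t-1}=W_t-f_j^2$, and so
\[
\frac{W_{t-1}}{t-1}\le\Big(1+\frac{1-\lambda_t}{t-1}\Big)\frac{W_t}t .
\]
Multiplying these inequalities bounds $\sqrt{W_1}=f_{k+K-1}$ by the stated exponential times $\sqrt{W_K/K}$.

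Next, sum \eqref{basic} with $\ve y=\ve x$ over all $K$ steps. By the Cauchy--Schwarz inequality, $W_K\le\|\ve x_k-\ve x\|^2+2\eps\sqrt{KW_K}$. Hence $\sqrt{W_K/K}\le2\eps+\|\ve x_k-\ve x\|/\sqrt K$.
\end{proof}

We use two known facts about a matrix $B\in\R^{m\times n}$ with independent $\mathcal N(0,1/n)$ entries. First, for a fixed set $S$ of $t\le n$ rows and $u\geq0$, all singular values of $B_S$ lie within $(\sqrt t+u)/\sqrt n$ of $1$ with probability at least $1-2e^{-u^2/2}$ \cite[Corollary 5.35]{Ver}. The second is a theorem of Gluskin \cite{Glu}, in the form given in \cite[Theorem 1.1]{GKKMR}. There are absolute constants $c_0,c_1,c_2>0$ such that, for $m\ge c_0n$, with probability at least $1-2e^{-c_2\sqrt{mn}}$,
\begin{equation}\label{gluskin}
\|B\ve z\|_\infty\ge c_1\sqrt{\log(em/n)/n}\;\|\ve z\|\qquad\text{for all }\ve z\in\R^n .
\end{equation}

\begin{theorem}\label{thm:gauss}
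There are absolute constants $c,C>0$ with the following property. Let $A$ be a Gaussian matrix with normalized rows, where $m\ge Cn$ and $L:=\log(em/n)\le n$, and let $K=\lceil n/L\rceil$. With probability at least $1-1/m-2e^{-c\sqrt{mn}}$, simultaneously for all $\ve b$, $\ve x$, $\ve x_0$ and $k\geq0$,
\begin{align*}
\|\ve x_k-\ve x\|&\le(1-cL/n)^k\|\ve x_0-\ve x\|+C\sqrt{n/L}\;\eps,\\
\|A\ve x_{k+K-1}-\ve b\|_\infty&\le C\sqrt{L/n}\,(1-cL/n)^k\|\ve x_0-\ve x\|+C\eps .
\end{align*}
\end{theorem}

\begin{proof}
Obtain $A$ by normalizing the rows of $B$. Put $\zeta_t=4\sqrt{t\log(em/t)/n}$, which increases for $1\le t\le m$. Apply the first fact with $u^2=6t\log(em/t)$ to all sets of $t\le n$ rows. Outside an event of probability at most $\sum_{t\le n}2(em/t)^{-2t}\le2m(em)^{-2}<1/m$, the singular values of every such $B_S$ lie within $\zeta_t$ of $1$. Assume this and \eqref{gluskin}.

Since $\log(em)=L+\log n\le2n$, the rows of $B$ have norm at most $1+\zeta_1\le7$. So $\mu\ge\frac{c_1}7\sqrt{L/n}$, and \eqref{mainerr} gives the first inequality.

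For $t\le n$ we have $\lambda_t\ge\big((1-\zeta_t)_+/(1+\zeta_1)\big)^2\ge1-4\zeta_t$. Also $K\le\min\{n,2n/L\}$ and $\log(em/K)\le L+\log L\le2L$. Using $\log(em/t)\le\log(em/K)\,(1+\log(K/t))$ for $t\le K$, we find
\[
\sum_{t=2}^K\frac{1-\lambda_t}{t-1}\le32\sum_{t=1}^K\sqrt{\frac{\log(em/t)}{nt}}\le32\sqrt{\frac{K\log(em/K)}n}\int_0^1\sqrt{\frac{1+\log(1/s)}s}\,ds .
\]
The right side is bounded by an absolute constant. The second inequality now follows from the first and Lemma \ref{lem:window}.
\end{proof}

The first inequality is a direct combination of Theorem \ref{thm:main} with Gluskin's theorem. When $m\ge n^{1+a}$ for a fixed $a>0$, it gives the acceleration of order $\log m$ conjectured in \cite{HN}. The second inequality goes beyond \eqref{mainres}, which would leave a factor $(n/L)^{1/4}$. Taking $\ve x$ to be the minimax solution, it gives
\[
\limsup_{k\to\infty}\|A\ve x_k-\ve b\|_\infty\le C\min_{\ve y}\|A\ve y-\ve b\|_\infty ,
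\]
even if $\ve b$ is chosen adversarially after $A$ is drawn.

\section{Conclusion}
Motzkin's method has two different horizons on inconsistent systems: $3\eps/\mu$ for the error and $c_*\eps/\sqrt\mu$ for the residual. One family of periodic orbits shows that both constants are optimal. A late iterate can thus have a much larger residual than an early one, although for Gaussian matrices the residual horizon is only a constant multiple of $\eps$. Our extremal systems are of growing dimension, and they use a specific initial point and tie-breaking rule. It would be interesting to find the exact residual horizon in a fixed dimension, and to determine how both horizons change under relaxed step sizes or when the greedy choice is made from a random sample of the rows.

\begin{thebibliography}{GKKMR19}

\bibitem[Agm54]{Agm} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:382--392, 1954.

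\bibitem[AH05]{AH} E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. \emph{Math. Oper. Res.}, 30(4):939--955, 2005.

\bibitem[CR26]{CR} L. Condat and P. Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem[GW26]{GW} Y. Gan and G. Wu. On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems. arXiv:2608.22259, 2026.

\bibitem[Glu89]{Glu} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.}, 64(1):85--96, 1989.

\bibitem[GKKMR19]{GKKMR} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson, and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

\bibitem[HM21]{HM} J. Haddock and A. Ma. Greed works: an improved analysis of sampling Kaczmarz--Motzkin. \emph{SIAM J. Math. Data Sci.}, 3(1):342--368, 2021.

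\bibitem[HN19]{HN} J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. \emph{BIT}, 59:387--401, 2019. arXiv:1802.03126.

\bibitem[HLPR19]{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Kac37]{Kac} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem[MS54]{MS} T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:393--404, 1954.

\bibitem[Nee10]{Nee} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50(2):395--403, 2010.

\bibitem[NSL+16]{Nut} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

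\bibitem[Pol69]{Pol} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9(3):14--29, 1969.

\bibitem[SZ13]{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}, 2013.

\bibitem[SV09]{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem[Ver10]{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

\bibitem[ZG23]{ZG1} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\bibitem[ZG24]{ZG2} M. Zamani and F. Glineur. Exact convergence rate of the subgradient method by using Polyak step size. arXiv:2407.15195, 2024.

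\bibitem[ZZZ26]{ZZZ} L. Zhang, J. Zeng, and H. Zhang. Relaxed greedy randomized Kaczmarz with signal averaging for solving doubly-noisy linear systems. arXiv:2603.29372, 2026.

\end{thebibliography}

\end{document}
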